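# Near-Optimal Yield Optimization from Pass/Fail Simulations via Bisection Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order yield optimization commonly replaces pass/fail outcomes with a smooth loss of the specification margins, so its guarantees concern a surrogate. We ask how many simulations the margins save when the goal is the yield itself. For Gaussian process variation, we introduce zeroth-order bisection importance sampling (ZO-BIS), which observes only pass/fail outcomes. It interpolates between process samples, bisects toward a specification boundary, and corrects for the search with an exactly computable weight. For smooth, nondegenerate specifications in $n$ design variables, it reaches $\nu$-stationarity of the true yield in $\tilde O(n/\nu^2)$ simulations. The bound requires no convexity and does not depend on the process dimension. For strongly concave yields, it reaches an expected yield gap $\nu$ in $\tilde O(n/\nu)$ simulations, and we prove that $\Omega(n/\nu)$ are necessary even with exact margins at arbitrarily chosen points. Methods that simulate only at independently drawn process samples need $\Omega(\nu^{-3/2})$ samples, with or without margins.

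## I. Introduction

The yield of an analog circuit is an average of binary outcomes. This makes it simple to estimate and difficult to differentiate. Two designs at distance $\epsilon$ give different outcomes on a fraction of order $\epsilon$ of the process samples. Their difference quotient therefore has variance of order $1/\epsilon$, even when the samples are shared.

Tan et al. [1] avoid this difficulty by changing the objective. Their method, ZO-MC-SGD, applies paired finite differences to a softplus loss of the specification margins. They give a stationarity budget of $O(n/\nu^2)$ simulations with no explicit dependence on the process dimension. That budget concerns the expected loss, whose relation to yield is checked empirically by a rank-correlation test.

However, two separate choices are involved. ZO-MC-SGD takes a richer output from the simulator, namely margins, but leaves its process input as an independent Monte Carlo draw. This suggests a question: if the goal is the true yield, what are the margins worth, compared with the freedom to choose the process input?

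We show that, over a natural problem class, margins save at most a polylogarithmic factor, whereas choosing the input saves a polynomial one. Our contributions are as follows.

- **Algorithm.** We construct a weighted process sample from $O(\log(1/\epsilon))$ pass/fail simulations. It preserves the mean of the paired finite difference exactly and reduces its variance from order $1/\epsilon$ to a power of $\log(1/\epsilon)$.
- **Upper bounds.** We obtain the budget of [1], up to logarithms, for the true yield and without margins. For strongly concave yields the budget is $\tilde O(n/\nu)$.
- **Lower bounds.** We show that exact margins cannot improve the second budget beyond logarithms, and that no choice of loss attains it from independent process samples alone.

## II. Background and Related Work

Estimators of a yield gradient either smooth the specification boundary or use information about its location. We review both approaches after fixing notation.

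### A. Yield and Simulator Access

Let $x\in\mathbb R^n$ be the design and $\xi\sim\rho=\mathcal N(0,\Sigma)$ the process vector in $\mathbb R^d$. This covers the independent and correlated models of [1]. Each of $m$ specifications has a signed shortfall $\delta_k(x,\xi)$, which is positive when the specification is violated. Set

$$
\delta=\max_k\delta_k,\qquad I(x,\xi)=\mathbf 1[\delta(x,\xi)\le0],\qquad Y(x)=\mathbb E\,I(x,\xi).
$$

A *pass/fail simulation* returns $I(x,\xi)$. A *margin simulation* returns every $\delta_k(x,\xi)$. We maximize $Y$ over a closed convex set $\mathcal X$. As in [1], perturbed designs may leave $\mathcal X$.

### B. Gradients of Probabilities

Finite differences with common random numbers and kernel estimators trade bias against a variance that grows polynomially as the bandwidth shrinks [2]–[4]. The generalized likelihood ratio method is unbiased, but requires derivatives of the model [5].

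Other methods integrate over the boundary. They include surface-integral methods for circuit yield [6], directional and line sampling [7], and the spherical-radial decomposition for convex pass regions [8]. Wang and Stadler [9] show that the last method's variance advantage decays as redundant process dimensions are added. They propose a hybrid that applies it in a chosen subspace. In computer graphics, Belhe et al. [10] sample discontinuities by bisecting random segments.

Our sampler uses this bisection idea, the Gaussian rotations of elliptical slice sampling [11], [12], and the mixture weights of multiple and defensive importance sampling [13], [14]. What is new is a bisection proposal whose density is exactly and cheaply computable, with a variance bound that holds in every process dimension.

### C. Zeroth-Order Complexity

The budget $O(n/\nu^2)$ is standard for smooth per-sample losses [15], [16], but the indicator $I$ is not smooth. Treating it as a noisy value of $Y$ gives $O(n^2/\nu^3)$, or $O(n^2/\nu^{5/2})$ with a Lipschitz Hessian [17]. With a Lipschitz gradient, common random numbers give bias $O(\epsilon)$ and variance $O(1/\epsilon)$, which also leads to the exponent $5/2$. We know of no earlier black-box method that attains the exponent $2$ for general smooth specifications, independently of $d$.

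The two-point lower bounds of [18] do not allow the optimizer to choose the noise. Ours does, and builds on lower bounds for trace estimation [19], [20].

## III. Method

A process sample contributes to a finite difference of $I$ only if it lies near a specification boundary. ZO-BIS generates such samples deliberately and computes how much it has oversampled them.

### A. From Pass/Fail Outcomes to a Weighted Process Sample

Draw $z_0,z_1,z_2$ independently from $\rho$. For $p=(p_1,p_2)\in[0,1]^2$, define

$$
\xi(p)=\cos p_2\,(z_0\cos p_1+z_1\sin p_1)+z_2\sin p_2. \tag{1}
$$

The squared coefficients sum to one, so $\xi(p)\sim\rho$ for each fixed $p$. The covariance $\Sigma$ need not be known. We use two coordinates because a single path is too often nearly tangent to the boundary.

Fix a design $x$ and a depth $J\ge1$. For $p\in[0,1)^2$, an axis $i\in\{1,2\}$, and a level $0\le j\le J$, let $D_{ij}(p)$ be the following segment through $p$. Its $i$th coordinate runs over the half-open dyadic interval of length $2^{-j}$ containing $p_i$, and its other coordinate is fixed.

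A segment *switches* if $I(x,\xi(\cdot))$ differs at its two endpoints. A switching segment has exactly one switching half.

The sampler draws a uniform point $p^0$. It also draws one of the $M=(J+1)(J+2)$ triples $(i,j,l)$ with $0\le j\le l\le J$, uniformly at random.

- If $D_{ij}(p^0)$ does not switch, it sets $p=p^0$.
- Otherwise, it bisects this segment $l-j$ times, always keeping the switching half, and draws $p$ uniformly from the result.

Each level-$j$ segment keeps its probability mass, which is spread over either the segment itself or one descendant. Given $z_0,z_1,z_2$, the density of $p$ is therefore

$$
q(p)=\frac1M\sum_{i,j,l}q_{ijl}(p),\qquad
q_{ijl}(p)=
\begin{cases}
1,&D_{ij}(p)\text{ does not switch},\\
2^{\,l-j},&D_{ij}(p),\dots,D_{il}(p)\text{ all switch},\\
0,&\text{otherwise}.
\end{cases} \tag{2}
$$

The sampler returns $\xi(p)$ with weight $W=1/q(p)$. Since $q_{ijj}=1$, we always have $W\le(J+2)/2$.

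The two nested chains of segments around $p$ have at most $2J+4$ endpoints in total. These include all points visited during bisection. Thus $2J+4$ pass/fail simulations produce both the sample and its weight.

### B. Zeroth-Order Ascent on the Yield

Set $\epsilon=2^{-J}$ and draw an independent standard Gaussian $v\in\mathbb R^n$. One gradient estimate is

$$
\hat g=W\,\frac{I(x+\epsilon v,\xi(p))-I(x-\epsilon v,\xi(p))}{2\epsilon}\,v. \tag{3}
$$

**Algorithm 1: ZO-BIS**

*Input:* $x_0\in\mathcal X$, depth $J$, mini-batch size $K$, step $\eta$, and iteration count $T$.

For $t=0,\dots,T-1$:

1. Generate $K$ independent weighted samples at $x_t$ using (1) and (2).
2. Average the corresponding estimates (3) to obtain $\bar g_t$.
3. Set $x_{t+1}=\Pi_{\mathcal X}(x_t+\eta\bar g_t)$.

The total budget is $B\le(2J+6)KT$ pass/fail simulations.

## IV. Theoretical Analysis

We first determine the mean and variance of (3), then derive simulation budgets, and finally compare them with what margins allow. All proofs are in the Appendix.

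**Assumption 1.** Each $\delta_k$ is $C^2$. There is $L\ge1$ such that the following hold for all $x\in\mathbb R^n$ and all $k$.

(a) *Smoothness.* Let $\xi,\xi'\sim\rho$ be independent and put $\psi(t)=\delta_k(x,\xi\cos t+\xi'\sin t)$. Then $\mathbb E e^{Z/L}\le2$ when $Z$ is any of

$$
|\psi'(0)|,\qquad|\psi''(0)|,\qquad\|\nabla_x\delta_k(x,\xi)\|,\qquad\|\nabla_x^2\delta_k(x,\xi)\|_{\rm op}.
$$

(b) *Process sensitivity.* $\|\Sigma^{1/2}\nabla_\xi\delta_k\|\ge1/L$ wherever $|\delta_k|\le1/L$.

(c) *Bounded densities.* For all $s,t>0$ and $k'\ne k$,

$$
\mathbb P(|\delta_k|\le s)\le Ls,\qquad \mathbb P(|\delta_k|\le s,\ |\delta_{k'}|\le t)\le Lst.
$$

(d) *Smooth yield.* $\nabla Y$ is $L$-Lipschitz.

The affine problem S2 of [1] satisfies Assumption 1 when its two process-sensitivity vectors are linearly independent. The proof of Theorem 2 gives nonconvex quadratic examples with an absolute $L$ and arbitrarily large $d$. In the upper bounds, $C$ denotes constants that depend only on $L$ and $m$.

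### A. Estimator Guarantees and Simulation Complexity

**Proposition 1 (Exact weighting and bias).** For any measurable pass/fail rule and any bounded measurable $f$,

$$
\mathbb E[Wf(\xi(p))]=\mathbb E_{\xi\sim\rho}f(\xi).
$$

Consequently $\mathbb E\hat g=\nabla Y_\epsilon(x)$, where $Y_\epsilon(x)=\mathbb E\,Y(x+\epsilon v)$. Under Assumption 1(d), $\|\nabla Y_\epsilon-\nabla Y\|\le L\sqrt n\,\epsilon$.

The search therefore adds no bias, even if it misses boundary crossings. The regularity of the specifications is needed to control the variance.

**Proposition 2 (Polylogarithmic variance).** Under Assumption 1, for every $r\ge\epsilon$,

$$
\mathbb E\big[W^2\,\mathbf 1\{|\delta(x,\xi(p))|\le r\}\big]\le CJ^5r^2. \tag{4}
$$

If also $\epsilon\le1/n$, then $\mathbb E\|\hat g\|^2\le CnJ^8$.

For an ordinary Monte Carlo sample, the left side of (4) is of order $r$. The additional factor of $r$ allows $\epsilon$ to be made small at logarithmic cost.

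We measure stationarity by the gradient mapping of the true yield,

$$
\mathcal G_\eta(x)=\eta^{-1}\big(\Pi_{\mathcal X}(x+\eta\nabla Y(x))-x\big),
$$

and write $Y^\star=\sup_{\mathcal X}Y$.

**Theorem 1 (Simulation complexity).** Let Assumption 1 hold, let $0<\nu\le1/2$, and set $\eta=1/(2L)$. With $J,K,T$ chosen as in the proof, ZO-BIS has the following guarantees.

(i) It achieves $\frac1T\sum_{t<T}\mathbb E\|\mathcal G_\eta(x_t)\|^2\le\nu$ with

$$
B\le C\,\frac n{\nu^2}\log^9\frac n\nu .
$$

(ii) If $Y$ is $\mu$-strongly concave on $\mathcal X$, with $0<\mu\le L$, it achieves $\mathbb E[Y^\star-Y(x_T)]\le\nu$ with

$$
B\le C_\mu\,\frac n\nu\log^{10}\frac n\nu ,
$$

where $C_\mu$ depends only on $L$, $m$, and $\mu$.

### B. Lower Bounds with Exact Margins

Fix a sufficiently small absolute constant $r_0$ and a sufficiently large absolute constant $L_0$. Let $\mathcal C_n$ be the class of problems with $\Sigma=\mathrm{Id}$, $m\le2$, and arbitrary process dimension that meet two conditions: Assumption 1 holds with $L=L_0$, and $Y$ is $\frac16$-strongly concave on $\mathcal X=\{\|x\|\le r_0\}\subset\mathbb R^n$.

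Methods may be randomized and adaptive, may know $\rho$, and return a design $\hat x\in\mathcal X$. Below, $c>0$ is an absolute constant.

**Theorem 2 (Arbitrary margin simulations).** Let $B\ge n$. For every method that makes $B$ margin simulations at points $(x,\xi)$ of its choice, some problem in $\mathcal C_n$ has

$$
\mathbb E[Y^\star-Y(\hat x)]\ge c\,n/B.
$$

Together with Theorem 1(ii), this shows that the minimax budget on $\mathcal C_n$ for small $\nu$ is $\tilde\Theta(n/\nu)$, whether the simulator returns margins or one bit. The freedom to move the process sample, in contrast, cannot be given up.

**Theorem 3 (Independent process samples).** Suppose a method observes $N$ independent draws from $\rho$ and makes any number of margin simulations, each using one of those draws. Then some problem in $\mathcal C_1$ has

$$
\mathbb E[Y^\star-Y(\hat x)]\ge c\,N^{-2/3}.
$$

Theorem 3 transfers the classical lower bound for density estimation [21] to this setting. It applies to ZO-MC-SGD with any loss, calibration, and step rule. Since that method simulates every draw, it needs $\Omega(\nu^{-3/2})$ simulations on $\mathcal C_1$, where ZO-BIS needs $\tilde O(\nu^{-1})$.

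## V. Discussion

These results concern worst-case cost at high accuracy. The logarithmic factors are large and have not been optimized. We report no circuit experiments and claim no advantage at the budgets of 50–200 simulations studied in [1]. Margins also remain useful where the yield is nearly zero, since such designs can already be nearly stationary for $Y$. A margin-based phase followed by ZO-BIS is a natural combination.

The sampler requires a simulator that accepts prescribed process parameters. Non-Gaussian variation is covered if it is a known transformation of a Gaussian vector and the composed shortfalls satisfy Assumption 1. Our matching lower bound is for Theorem 1(ii). We do not prove that the nonconvex budget in Theorem 1(i) is optimal.

## VI. Conclusion

With bisection between process samples and exact reweighting, pass/fail simulations attain for the true yield the budget that [1] gives for a margin surrogate, up to logarithms. For strongly concave yields, the resulting budget is nearly optimal even among methods that observe exact margins.

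## Appendix: Proofs of Section IV

Let $\mathbb P_0$ and $\mathbb E_0$ refer to the experiment in which $p$ is uniform and independent of $z_0,z_1,z_2,v$. Since $q>0$ is the conditional density of the sampled point,

$$
\mathbb E[WF]=\mathbb E_0F,\qquad \mathbb E[W^2F]=\mathbb E_0[F/q(p)] \tag{5}
$$

for every nonnegative or $\mathbb P_0$-integrable function $F$ of these variables. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### Proof of Proposition 1

Under $\mathbb P_0$ we have $\xi(p)\sim\rho$, so (5) gives the first claim. It also gives

$$
\mathbb E\hat g=\frac1{2\epsilon}\mathbb E\big[(Y(x+\epsilon v)-Y(x-\epsilon v))v\big]=\nabla Y_\epsilon(x).
$$

The last equality is the Gaussian-smoothing identity [15]. It holds for bounded measurable $Y$ by differentiating the Gaussian density. Under (d), the bias is at most $L\epsilon\,\mathbb E\|v\|\le L\sqrt n\,\epsilon$. ∎

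### Proof of Proposition 2

We work under $\mathbb P_0$. Since $1/q\le(J+2)/2$, an event of probability $s$ contributes at most $CJs$ to (4). In particular, (4) is immediate for $r\ge1/L$. Assume $\epsilon\le r<1/L$, so that $\log(1/r)\le J$.

*A frame independent of the grid position.* Define

$$
\begin{aligned}
\xi&=\xi(p),\\
e_1&=-z_0\sin p_1+z_1\cos p_1,\\
e_2&=-\sin p_2\,(z_0\cos p_1+z_1\sin p_1)+z_2\cos p_2.
\end{aligned}
$$

For each $p$, the frame $\mathcal F=(\xi,e_1,e_2)$ is an orthogonal mixture of $(z_0,z_1,z_2)$. Its three vectors are therefore independent with law $\rho$, and $\mathcal F$ is independent of $p$.

Put $G_k(p)=\delta_k(x,\xi(p))$. With derivatives of $\delta_k$ taken in $\xi$, let

$$
Q_i=e_i^\top\nabla^2\delta_k\,e_i-\nabla\delta_k\cdot\xi .
$$

Differentiating (1) gives

$$
\begin{aligned}
\partial_1G_k&=\cos p_2\,\nabla\delta_k\cdot e_1,
&\partial_1^2G_k&=\cos^2p_2\,Q_1+\cos p_2\sin p_2\,\nabla\delta_k\cdot e_2,\\
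\partial_2G_k&=\nabla\delta_k\cdot e_2,
&\partial_2^2G_k&=Q_2.
\end{aligned}
$$

Here $\nabla\delta_k\cdot e_i$ has the law of $\psi'(0)$, and $Q_i$ has the law of $\psi''(0)$. By (a) and convexity, each of these four derivatives $Z$ satisfies $\mathbb E_0e^{|Z|/(2L)}\le2$ at every fixed point of the square.

*Control at the endpoints.* Condition on $p$. Consider a chain endpoint at signed offset $u$ from $p$ along axis $i$, and let $G_k[u]$ be the value there. Almost surely $u\neq0$. By Taylor's formula, the quantities

$$
\frac{|G_k[u]-G_k(p)|}{|u|},\qquad
\frac{|G_k[u]-G_k(p)-u\,\partial_iG_k(p)|}{u^2} \tag{6}
$$

are bounded by weighted averages of $|\partial_iG_k|$ and $|\partial_i^2G_k|$ along the segment. Jensen's inequality gives them the same exponential moment bound.

Set $\Lambda=4LJ$. Each quantity exceeds $\Lambda$ with probability at most $2e^{-2J}\le2\epsilon^2$. Outside an event of probability $CJ\epsilon^2$, all of them are therefore at most $\Lambda$, for every $k$ and every endpoint. The exceptional event contributes at most $CJ^2r^2$ to (4).

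*Isolating one specification.* Suppose $|\delta(x,\xi)|\le r$. Let $k$ be the least index attaining the maximum in $\delta$, and set

$$
a=\min\Big(1,\max_i|\nabla\delta_k\cdot e_i|\Big),\qquad
b=\min\Big(1,\min_{k'\ne k}|\delta_{k'}|\Big),
$$

with $b=1$ if $m=1$. By (b), $a>0$ almost surely. By (c), the event $\{|\delta|\le r,\ b\le r\}$ has probability at most $m^2Lr^2$. It remains to treat

$$
\mathcal E=\{|\delta|\le r,\ b>r\}.
$$

On $\mathcal E$, every other shortfall is at most $r$ and has absolute value at least $b>r$. It is therefore at most $-b$.

Let $i$ attain the maximum in the definition of $a$. Since $\cos1>1/2$, we have $|\partial_iG_k(p)|\ge a/2$. Define

$$
\lambda=\frac{4r}a,\qquad \tau=\frac{\min(a,b)}{4\Lambda}.
$$

The event $\mathcal E$ and the quantities $k,i,a,b,\lambda,\tau$ depend only on $\mathcal F$.

Suppose the quantities (6) are at most $\Lambda$, and consider an endpoint on axis $i$ with $\lambda<|u|\le\tau$. Then

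$$
|G_k(p)|+\Lambda u^2<\frac{a|u|}4+\frac{a|u|}4\le|u\,\partial_iG_k(p)|.
$$

Thus $G_k[u]$ has the strict sign of $u\,\partial_iG_k(p)$. The other shortfalls at this endpoint are at most $-b+\Lambda\tau<0$. It follows that a segment of this chain switches whenever its length is at most $\tau$ and both endpoints are farther than $\lambda$ from $p$.

*A lower bound on the density.* Let $l$ be the largest level at which both endpoints of $D_{il}(p)$ are farther than $\lambda$ from $p$. Take $l=0$ if there is no such level, and put $\omega=2^{-l}$.

If $\omega\le\tau$, then $l\ge1$, and we can choose $j\le l$ with $\tau/2<2^{-j}\le\tau$. All of $D_{ij}(p),\dots,D_{il}(p)$ switch, so (2) gives $q(p)\ge\tau/(2M\omega)$. If $\omega>\tau$, we use $q\ge1/M$. In both cases,

$$
\frac1{q(p)}\le M\min\Big(1,\frac{2\omega}\tau\Big). \tag{7}
$$

We now bound the expectation of the right side over all of $\mathcal E$. Given $\mathcal F$, the point $p$ is uniform. For $s<J$, the event $l=s$ requires $p_i$ to lie within $\lambda$ of the level-$(s+1)$ grid. This has probability at most $2\lambda\,2^{s+1}$. Hence

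$$
\mathbb E_0[\omega\mid\mathcal F]\le\epsilon+4J\lambda\le17Jr/a.
$$

Jensen's inequality then gives

$$
\mathbb E_0\Big[\min\Big(1,\frac{2\omega}\tau\Big)\,\Big|\,\mathcal F\Big]
\le CJ^2\Big[\min\Big(1,\frac r{a^2}\Big)+\frac r{ab}\Big]. \tag{8}
$$

*Averaging over the frame.* Both $\mathcal E$ and $b$ depend only on $\xi$. Given $\xi$ in $\mathcal E$, the two variables $\nabla\delta_k\cdot e_i$ are independent centered Gaussians with standard deviation at least $1/L$. Thus $\mathbb P_0(a\le t\mid\xi)\le L^2t^2$ for all $t>0$. Integrating tail probabilities,

$$
\mathbb E_0[\min(1,r/a^2)\mid\xi]\le r+\int_r^1\frac{L^2r}t\,dt\le CJr,
\qquad
\mathbb E_0[1/a\mid\xi]\le2L.
$$

By (c), $\mathbb P_0(\mathcal E)\le mLr$ and

$$
\mathbb E_0[\mathbf 1_{\mathcal E}/b]\le mLr+\int_1^{1/r}\frac{m^2Lr}t\,dt\le CJr.
$$

The expectation of (8) over $\mathcal E$ is therefore at most $CJ^3r^2$. Multiplying by $M\le6J^2$ proves (4).

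*The design perturbation.* Taylor's formula in $x$ gives

$$
|\delta_k(x\pm\epsilon v,\xi)-\delta_k(x,\xi)|
\le\epsilon|\nabla_x\delta_k\cdot v|+\epsilon^2\|v\|^2H_{k,\pm},
$$

where $H_{k,\pm}=\int_0^1\|\nabla_x^2\delta_k(x\pm t\epsilon v,\xi)\|_{\rm op}\,dt$. Use (a), Jensen's inequality conditional on $v$, and Gaussian tail bounds. Outside an event $\mathcal B$ of probability at most $C\epsilon^4$, we obtain for all $k$

$$
\|\nabla_x\delta_k\|,\ H_{k,\pm}\le CJ,\qquad
|\nabla_x\delta_k\cdot v|\le C\sqrt J\,\|\nabla_x\delta_k\|,\qquad
\|v\|^2\le C(n+J).
$$

Since $\epsilon(n+J)\le2$, every shortfall then moves by at most $r=C\epsilon J^{3/2}$. The two outcomes in (3) can differ only if $|\delta(x,\xi)|\le r$ or $\mathcal B$ occurs. Using (4), (5), and the independence of $v$,

$$
4\epsilon^2\,\mathbb E\|\hat g\|^2
\le CnJ^5r^2+CJ\big(\mathbb E\|v\|^4\,\mathbb P_0(\mathcal B)\big)^{1/2}
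\le CnJ^8\epsilon^2. \qquad ∎
$$

### Proof of Theorem 1

We use a standard mini-batch argument, as in [16]. Given $\sigma^2\in(0,1/2]$, take the least $J\ge1$ with $\epsilon\le1/n$ and $L^2n\epsilon^2\le\sigma^2/2$. Take $K=\lceil2CnJ^8/\sigma^2\rceil$, with $C$ from Proposition 2. Then $J=O(\log(n/\sigma^2))$. By Propositions 1 and 2, the error $\Delta_t=\bar g_t-\nabla Y(x_t)$ satisfies $\mathbb E\|\Delta_t\|^2\le\sigma^2$.

Smoothness and Young's inequality give

$$
Y(x_{t+1})-Y(x_t)\ge\langle\bar g_t,x_{t+1}-x_t\rangle-L\|x_{t+1}-x_t\|^2-\frac{\|\Delta_t\|^2}{2L}.
$$

The point $x_{t+1}$ maximizes $\langle\bar g_t,y-x_t\rangle-L\|y-x_t\|^2$ over $y\in\mathcal X$. A second use of Young's inequality shows that, for every $y\in\mathcal X$,

$$
Y(x_{t+1})-Y(x_t)\ge\langle\nabla Y(x_t),y-x_t\rangle-\frac{3L}2\|y-x_t\|^2-\frac{\|\Delta_t\|^2}L. \tag{9}
$$

*Part (i).* Take $y=x_t+\eta\mathcal G_\eta(x_t)$. The projection inequality gives $\langle\nabla Y(x_t),y-x_t\rangle\ge\eta\|\mathcal G_\eta(x_t)\|^2$. The first two terms on the right of (9) thus sum to at least $\|\mathcal G_\eta(x_t)\|^2/(8L)$. Telescoping and using $0\le Y\le1$,

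$$
\frac1T\sum_{t<T}\mathbb E\|\mathcal G_\eta(x_t)\|^2\le\frac{8L}T+8\sigma^2.
$$

Choose $\sigma^2=\nu/16$ and $T=\lceil16L/\nu\rceil$.

*Part (ii).* Let $x^\star$ be the maximizer and $R_t=Y^\star-Y(x_t)$. Strong concavity gives

$$
\langle\nabla Y(x_t),x^\star-x_t\rangle\ge R_t+\tfrac\mu2\|x^\star-x_t\|^2.
$$

Take $y=x_t+\gamma(x^\star-x_t)$ in (9), with $\gamma=\mu/(3L)$. The quadratic terms cancel, leaving $R_{t+1}\le(1-\gamma)R_t+\|\Delta_t\|^2/L$. Hence

$$
\mathbb ER_T\le e^{-\gamma T}+3\sigma^2/\mu.
$$

Choose $\sigma^2=\min(\mu,1)\nu/6$ and $T=\lceil\gamma^{-1}\log(2/\nu)\rceil$.

In both parts, $B\le(2J+6)KT$ gives the stated budget. ∎

### Proof of Theorem 2

All constants in this proof and the next are absolute.

*The problems.* Let $\chi(x)=s(\|x\|^2)x$, where $s$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. The map $\chi$ and its first two derivatives are bounded in operator norm, independently of $n$. For a process vector $(\zeta,\xi)\in\mathbb R\times\mathbb R^d$ and $d\times d$ matrices $A_1,\dots,A_n$, define

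$$
h_i(\xi)=\xi^\top A_i\xi,\qquad
u=\chi(x)\cdot h(\xi)-\tfrac12\|\chi(x)\|^2,\qquad
\delta_1=\zeta-u.
$$

Write $\bar h=\mathbb Eh=(\operatorname{tr}A_i)_i$. Call the matrices *admissible* if $\sum_i\|A_i\|_F^2\le2$ and $\|\bar h\|<r_0/3$.

We check that admissible matrices give problems in $\mathcal C_n$. Gaussian hypercontractivity [22] states that a polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_{L^p}\le(p-1)\|Q\|_{L^2}$ for $p\ge2$. By Minkowski's inequality, the same holds for Euclidean-vector-valued $Q$.

We have $\mathbb E\|h\|^2\le\|\bar h\|^2+2\sum_i\|A_i\|_F^2\le5$. With $A=\sum_i\chi_i(x)A_i$, whose Frobenius norm is bounded,

$$
\psi'(0)=\zeta'-\xi^\top(A+A^\top)\xi',\qquad
\psi''(0)=-\zeta-2(\xi'^\top A\xi'-\xi^\top A\xi).
$$

Both have bounded $L^2$ norm. The first two design derivatives of $\delta_1$ are at most $C(1+\|h\|)$. Hypercontractivity therefore gives (a). The independent additive variable $\zeta$ gives (b) and (c). Differentiating $Y=\mathbb E\Phi(u)$ twice gives (d).

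On the unit ball, $|u|\le\|x\|(\|h\|+1)$ and

$$
\nabla^2Y=-\mathbb E[\varphi(u)]\,\mathrm{Id}-\mathbb E\big[u\varphi(u)(h-x)(h-x)^\top\big].
$$

Consequently,

$$
\|\nabla^2Y(x)+\varphi(0)\mathrm{Id}\|_{\rm op}\le C\|x\|,\qquad \nabla Y(0)=\varphi(0)\bar h. \tag{10}
$$

For small $r_0$, the yield is $\frac16$-strongly concave on $\mathcal X$. Its maximizer satisfies $\|x^\star\|\le6\|\nabla Y(0)\|\le3\|\bar h\|$, so it is interior. From $\nabla Y(x^\star)=0$ and (10),

$$
\|x^\star-\bar h\|\le C\|\bar h\|^2. \tag{11}
$$

*The information in a simulation.* Let $\beta=c_0n/B\le c_0$, where $c_0\le1$ will be chosen small. Draw $\theta\sim\mathcal N(0,(\beta/n)\mathrm{Id})$ in $\mathbb R^n$, and set

$$
A_i=\frac1d\big(\theta_i\,\mathrm{Id}+n^{-1/2}\Gamma_i\big).
$$

The entries of the matrices $\Gamma_i$ are standard Gaussians, independent of each other and of $\theta$.

Give the method a stronger oracle. A query is a $d\times n$ matrix $U$ with columns $U_i$, and the answer is

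$$
d\sum_iA_i^\top U_i=U\theta+n^{-1/2}\sum_i\Gamma_i^\top U_i. \tag{12}
$$

Taking $U_i=\chi_i(x)\xi$ and pairing the answer with $\xi$ recovers $\chi(x)\cdot h(\xi)$. One query therefore reproduces one margin simulation.

Take $d\ge B$. Since (12) is linear in $U$, Gram–Schmidt lets us assume that the queries $U^{(1)},\dots,U^{(B)}$ are orthonormal in the Frobenius inner product. Given $\theta$ and the earlier answers, the Gaussian map $U\mapsto\sum_i\Gamma_i^\top U_i$ remains standard Gaussian on the orthogonal complement of the earlier queries. Each answer is thus $U^{(t)}\theta$ plus fresh $\mathcal N(0,\mathrm{Id}/n)$ noise.

The posterior of $\theta$ is then Gaussian, with precision matrix

$$
P=\frac n\beta\mathrm{Id}+n\sum_{t=1}^B U^{(t)\top}U^{(t)},\qquad
\operatorname{tr}P=\frac{n^2}\beta+nB\le\frac{2n^2}\beta.
$$

Since $\operatorname{tr}P^{-1}\ge n^2/\operatorname{tr}P$, every method has

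$$
\mathbb E\|\hat x-\theta\|^2\ge\beta/2. \tag{13}
$$

*Restriction to admissible problems.* Let $\mathcal A$ be the event that the matrices are admissible. We have $\bar h-\theta\sim\mathcal N(0,\mathrm{Id}/(nd))$, and $\sum_i\|A_i\|_F^2\to1$ in probability as $d\to\infty$. Also $\mathbb E\|\theta\|^4\le3\beta^2$. For sufficiently large $d$, these facts and Markov's inequality give

$$
\mathbb E\|\bar h-\theta\|^2\le\beta^2,\qquad
\mathbb E\|\bar h\|^4\le C\beta^2,\qquad
\mathbb P(\mathcal A^c)\le C\beta^2.
$$

Since $\|\hat x\|\le r_0$, Cauchy–Schwarz gives $\mathbb E[\|\hat x-\theta\|^2\mathbf 1_{\mathcal A^c}]\le C\beta^2$. By (11), $\mathbb E[\|x^\star-\theta\|^2\mathbf 1_{\mathcal A}]\le C\beta^2$. Combining these with (13) and taking $c_0$ small,

$$
2\,\mathbb E[\|\hat x-x^\star\|^2\mathbf 1_{\mathcal A}]\ge\beta/2-C\beta^2\ge\beta/4.
$$

On $\mathcal A$, strong concavity gives $Y^\star-Y(\hat x)\ge\|\hat x-x^\star\|^2/12$. Some admissible problem therefore has expected gap at least $\beta/96$. ∎

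### Proof of Theorem 3

*The problems.* Fix a smooth function $\kappa$ supported in $[-1,1]$, with $\kappa(0)=0$, $\kappa'(0)>0$, and sufficiently small $C^2$ norm. For $0<s\le1$, let

$$
\Psi_\pm(y)=y\pm s^2\kappa(y/s).
$$

These are increasing diffeomorphisms, uniformly close to the identity in $C^2$. For a unit vector $w\in\mathbb R^d$ and process vector $(\zeta,\xi)$, take

$$
\delta_1=\Psi_\pm^{-1}(w\cdot\xi)-x,\qquad\delta_2=\zeta+x.
$$

The yield is $Y_\pm(x)=\Phi(\Psi_\pm(x))\Phi(-x)$.

The shortfalls are independent. They have bounded densities, bounded first and second derivatives, and process gradients bounded away from zero. Also $Y_\pm''$ is bounded, so Assumption 1 holds. The second derivative of $\Phi(x)\Phi(-x)$ at zero is $-1/\pi<-1/6$. For small $r_0$ and $\kappa$, both problems therefore lie in $\mathcal C_1$.

We have $Y_\pm'(0)=\pm\frac12\varphi(0)\kappa'(0)s$. Smoothness gives $Y_\pm^\star\ge Y_\pm(0)+cs^2$. By concavity, $Y_+(x)\le Y_+(0)$ for $x\le0$ in $\mathcal X$, and $Y_-(x)\le Y_-(0)$ for $x\ge0$ in $\mathcal X$. An output of the wrong sign thus loses at least $cs^2$.

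*Testing the sign.* All simulations are determined by the draws and the $N$ values $\Psi_\pm^{-1}(w\cdot\xi_j)$. The draws of $\zeta$ carry no information about the sign. Choose $w$ uniformly on the sphere, and let $\Xi$ have columns $\xi_1,\dots,\xi_N$. Given $\Xi$, the vector $\Xi^\top w$ has the law of

$$
(\Xi^\top\Xi/d)^{1/2}\,\sqrt d\,(w_1,\dots,w_N)^\top.
$$

For fixed $N$, the vector $\sqrt d\,(w_1,\dots,w_N)$ converges in total variation to a standard Gaussian as $d\to\infty$ [23]. Also $\Xi^\top\Xi/d\to\mathrm{Id}$ in probability. For large $d$, we may therefore replace $\Xi^\top w$ by a standard Gaussian vector independent of the draws, at a total variation cost of at most $1/8$ under each sign.

After this replacement, the informative observations are independent with density $\varphi(\Psi_\pm)\Psi_\pm'$. The two densities agree outside $[-s,s]$. On that interval they are bounded below and differ by at most $Cs$. Their chi-square divergence, and hence their Kullback–Leibler divergence, is at most $Cs^3$.

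Take $s=c_1N^{-1/3}$ with $c_1$ small. By Pinsker's inequality, the two $N$-sample laws are within $1/4$ in total variation. The original experiments are then within $1/2$. For some sign and some $w$, the output has the wrong sign with probability at least $1/4$. Its expected gap is at least $cs^2/4$, which is of order $N^{-2/3}$. ∎
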